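# Curved Splitting of Sparse Polynomial Zonotopes: Reachability Analysis at the Rate of Topological Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rate at which sparse polynomial zonotopes have to be split as the time horizon $T$ grows. The system is a fixed smooth differential equation without inputs, its trajectories from the initial set are bounded, and $h$ is their topological entropy. For every $\eta>0$, *curved splitting* yields a dependency-preserving enclosure of accuracy $\varepsilon$ with $\mathcal O(e^{(h+\eta)T}\varepsilon^{-\eta})$ sets of bounded order at each time. For polynomial dynamics with rational data, the running time obeys the same bound, so it is subexponential in $T$ for planar systems. The exponent $h$ is optimal in two senses as $\varepsilon\to0$. No dependency-preserving enclosure with bounded order and boundedly many factors has a smaller one. If the initial set is forward invariant and the randomized strong exponential time hypothesis holds, no algorithm for the worst-case robustness of temporal specifications has a smaller one either. An example with $h=0$ shows that degree $\mu$ can cost an exponent of order $1/\mu$, and that splitting into boxes keeps a positive exponent however large the fixed degree is.

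**Index Terms.** Reachability analysis, nonlinear dynamics, sparse polynomial zonotopes, topological entropy, computational complexity.

## I. Introduction

Splitting dominates the cost of reachability analysis for nonlinear systems over long time horizons. Some of it is caused by the set representation, which cannot follow the shape of the reachable set. Some of it is caused by the system, which may have many different behaviors. This paper separates the two contributions and shows that polynomial zonotopes can make the exponential rate of the first one arbitrarily small.

### A. State of the Art

Non-convex reachable sets are commonly enclosed by Taylor models [3], [4] or polynomial zonotopes [2]. Kochdumper and Althoff [1] introduced sparse polynomial zonotopes (SPZs), which also preserve the relation between initial and reachable states [5]. In their experiments, SPZs verify a specification for which zonotopes and quadratic zonotopes have to be split. They leave open how much splitting can be avoided in general.

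Existing methods cut the initial set or the factor domain into small boxes or balls [6]–[9]. For $p$ factors and a Lipschitz constant $L$, the basic estimate is $\mathcal O((e^{LT}/\varepsilon)^p)$ pieces. Sensitivity bounds and matrix measures replace $L$ by a smaller expansion rate [7]–[9], and a halting validated algorithm with a complexity analysis is given in [10]. However, expansion rates are positive even for very simple systems with unstable equilibria.

Topological entropy [11] measures the growth of the number of distinguishable trajectories. In control, it is used to quantify data rates for state estimation and is bounded through matrix measures [12], [13]. For a class of discretized reachability problems, Everett [14] shows that exponential hardness implies positive entropy. We are not aware of an earlier algorithm that computes sound and tight enclosures at the rate of the entropy, or of a matching lower bound on the running time.

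Our upper bound rests on Yomdin's work on volume growth [15], in the form given by Gromov [16]. Working in blocks of time, rescaling, and reparametrizing by semialgebraic charts are their ideas. Yomdin later suggested combining such charts with Taylor models in computations [18, Sec. 5.1]. We make this argument executable with a finite table and simulations of single trajectories, convert its output into SPZs, and prove the lower bounds.

### B. Overview

For smooth systems without inputs and with bounded trajectories, we prove the following.

a) SPZs of degree $\mu$ give tight dependency-preserving enclosures with a splitting exponent of at most $h+2pL/(\mu+1)$. For polynomial systems with rational data, the running time has an exponent arbitrarily close to $h$ (Theorem 1).

b) With bounded order and boundedly many factors, the splitting exponent of such enclosures is at least $h$, even if the monomial exponents are unbounded (Theorem 2).

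c) For polynomial systems with rational data and a forward invariant initial set, $h$ is the optimal time exponent for verifying temporal specifications to arbitrary fixed accuracy. The lower bound assumes the strong exponential time hypothesis and applies to all algorithms (Theorem 3).

d) In general, the gap of order $1/\mu$ cannot be removed, and the pieces have to be curved (Theorem 4).

The results are asymptotic in $T$, and the constants are too large for the algorithm to be practical as stated. Constant uncertain parameters can be treated as states, but time-varying inputs and guards are not covered. Sec. II derives the splitting operation, Sec. III contains the algorithm and the general lower bounds, and Sec. IV discusses examples.

### C. Notation

We write $\|\cdot\|$ for the maximum norm, $\mathcal I=[-1,1]^p$, and $\mathcal B=[-1,1]^n$. The time horizon $T\ge1$ is an integer, and $\varepsilon\in(0,1]$ may be rounded down to a power of two. We fix a degree $\mu\ge1$ and put $r=\mu+1$. For a map $u$ that is $C^r$ up to the boundary of a cube,

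$$|u|_r=\max_{1\le|\beta|\le r}\ \sup\|\partial^\beta u\| .$$

This seminorm does not include the values of $u$. Constants in $\mathcal O(\cdot)$ may depend on the system, the initial set, $\mu$, and $\eta$, but not on $T$. They do not depend on $\varepsilon$ unless $\varepsilon$ is declared fixed.

## II. Curved Splitting

We first define the enclosures that we count and then derive the operation that produces them.

### A. Covers and Entropy

**Definition 1 (Sparse Polynomial Zonotope [1]).** An SPZ is a set

$$\mathcal{PZ}=\{P(\alpha)+G_I\beta \mid \|\alpha\|\le1,\ \|\beta\|\le1\}\subset\mathbb R^n,$$

where the polynomial map $P$ is stored as a list of monomials. The coefficient vectors of $P$ are the dependent generators, the entries of $\alpha$ are the dependent factors, and the columns of $G_I$ are the independent generators. The *degree* is that of $P$, and the *order* is the number of generators divided by $n$. We write $\mathcal{PZ}[\alpha]$ for the subset obtained by fixing $\alpha$.

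**Assumption 1.** The system is $\dot x=f(x)$ with $f\in C^\infty(\mathbb R^n,\mathbb R^n)$ and flow $\varphi_t$. The initial set is an SPZ, written as $\mathcal X_0=F(\mathcal I)$ with a polynomial map $F$. There is an integer $R\ge1$ such that $\mathcal R(t):=\varphi_t(\mathcal X_0)\subseteq R\mathcal B$ for all $t\ge0$.

This assumption holds throughout. The system is called *rational* if $f$ and $F$ are polynomials with rational coefficients. We multiply $f$ by a smooth compactly supported function that equals $1$ on $(R+2)\mathcal B$, and we let $L\ge1$ be an integer Lipschitz constant of the result. This does not change any trajectory that is enclosed or simulated below.

**Definition 2 (Cover).** A *tube* is a family of SPZs $\mathcal{PZ}(t)$, $t\in[0,T]$, with common dependent factors. Finitely many tubes form an *$\varepsilon$-cover* if:

- (C1) the union of their sets $\mathcal{PZ}(0)$ contains $\mathcal X_0$;
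- (C2) for every tube, every $\alpha$, and every $x\in\mathcal{PZ}(0)[\alpha]$, we have $\varphi_t(x)\in\mathcal{PZ}(t)[\alpha]$ for all $t\in[0,T]$;
- (C3) for every tube and every $\alpha$, there is $x_0\in\mathcal X_0$ with $\mathcal{PZ}(t)[\alpha]\subseteq\varphi_t(x_0)+\varepsilon\mathcal B$ for all $t\in[0,T]$.

Condition (C2) is dependency preservation as in [5], and (C3) is tightness. The union of the sets at time $t$ contains $\mathcal R(t)$ and is contained in $\mathcal R(t)\oplus\varepsilon\mathcal B$. Let $P_t$ be the polynomial of $\mathcal{PZ}(t)$. Since $\mathcal{PZ}(t)[\alpha]$ is symmetric about $P_t(\alpha)$, conditions (C2) and (C3) imply

$$\|\varphi_t(x)-P_t(\alpha)\|\le\varepsilon\qquad\text{for all } x\in\mathcal{PZ}(0)[\alpha]. \tag{1}$$

**Definition 3 (Entropy [11]).** A set $\mathcal Y\subseteq\mathcal X_0$ is *$(T,\delta)$-separated* if any two distinct $x,y\in\mathcal Y$ satisfy $\|\varphi_t(x)-\varphi_t(y)\|>\delta$ for some $t\in\{0,\dots,T\}$. Let $s(T,\delta)$ be the largest size of such a set. The entropy and the lower entropy are

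$$h=\sup_{\delta>0}\limsup_{T\to\infty}\frac{\ln s(T,\delta)}T,\qquad \underline h=\sup_{\delta>0}\liminf_{T\to\infty}\frac{\ln s(T,\delta)}T .$$

We have $0\le\underline h\le h\le pL$. If $\mathcal X_0$ is forward invariant, then $\underline h=h$, and this is the topological entropy of $\varphi_1$ on $\mathcal X_0$ [19, Ch. 7].

### B. Preliminary Results

For the cubes of dimension $p$ and $p+1$, we fix rational nodes that are unisolvent for interpolation by polynomials of degree at most $\mu$.

**Lemma 1 (Composition and Interpolation).** There is an integer $A\ge p$, depending only on $p,n,r$, with the following properties.

(i) Let $v$ map $\mathcal I$ to $\mathbb R^p$ or $\mathbb R^n$ with $|v|_r\le1$. If the partial derivatives of $u$ of orders $1,\dots,r$ are bounded by $\kappa$ on $v(\mathcal I)$, then $|u\circ v|_r\le A\kappa|v|_r$.

(ii) Let the partial derivatives of $u$ of order $r$ be bounded by $\kappa$ on $[-1,1]^p$ or $[-1,1]^{p+1}$. If a polynomial $P$ of degree at most $\mu$ differs from $u$ by at most $\kappa$ at every node, then $\sup\|u-P\|\le A\kappa$ and $|u-P|_r\le A\kappa$.

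*Proof.* Each term in the chain rule is the product of one derivative of $u$ and at least one derivative of $v$, which gives (i). For (ii), let $Q$ be the Taylor polynomial of $u$ of degree $\mu$ at the origin. The derivatives of $u-Q$ of orders $0,\dots,r$ are bounded by a constant times $\kappa$. Hence so are the nodal values of $P-Q$, and by unisolvence so are its coefficients. ∎

For a polynomial map $P:\mathbb R^p\to\mathbb R^n$, let $\mathcal D(P)=\{\alpha\in\mathcal I\mid\|P(\alpha)\|\le1\}$.

**Lemma 2 (Yomdin–Gromov [15]–[17]).** There is a constant $C_0$, depending only on $p,n,r$, such that the following holds for every $P$ of degree at most $\mu$. The set $\mathcal D(P)$ is the union of the images of at most $C_0$ semialgebraic $C^r$ maps $\psi:\mathcal I\to\mathcal I$ with $|\psi|_r\le1$ and $|P\circ\psi|_r\le1$.

This is the $C^r$ parametrization theorem [18, Thm. 3.1], applied to the graph of $P$ over $\mathcal D(P)$. Charts of lower dimension are padded with unused variables. It is essential that $C_0$ does not depend on the coefficients of $P$.

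**Lemma 3 (Effective Charts).** If $P$ has rational coefficients, then maps as in Lemma 2 can be computed from $P$. Each fixed one of them can be evaluated at a rational point with error $2^{-j}$, in time polynomial in $j$ and the length of the point.

*Proof.* The maps in Lemma 2 are defined by formulas with finitely many real parameters, and their required properties are first-order conditions on these parameters. By the Tarski–Seidenberg principle [20, Ch. 5], the parameters can be chosen algebraic. The maps are then definable over $\mathbb Q$, so we can find them by enumerating formulas and checking the properties with Tarski's decision procedure.

Quantifier elimination turns $\psi_{(i)}(\alpha)\ge b$ into a fixed Boolean combination of polynomial inequalities with rational coefficients. Bisection on $b$ evaluates $\psi_{(i)}(\alpha)$ with $\mathcal O(j)$ such tests. ∎

### C. The Split Operation

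The next operation splits the factor domain along the level sets of an interpolant. Its total number of pieces can be large, but few of them are mapped to the same place.

**Proposition 1 (Split).** Let $\Lambda\ge1$ be an integer, and let $u:\mathcal I\to\mathbb R^n$ satisfy $|u|_r\le\Lambda$. The operation $\texttt{split}(u)$ returns pairs $(\theta,z)$, consisting of a $C^r$ map $\theta:\mathcal I\to\mathcal I$ and a label $z\in\mathbb Z^n$, such that:

- (S1) the images of the maps $\theta$ cover $\mathcal I$;
- (S2) $|\theta|_r\le1/A$, $\ |u\circ\theta|_r\le1$, and $\sup\|u\circ\theta-z\|\le2$;
- (S3) each label occurs in at most $M=C_1\Lambda^{p/r}$ pairs, where $C_1\ge1$ depends only on $p,n,r$.

The maps $\theta$ belong to a finite list that depends only on $p,n,r,\Lambda$. The operation needs a bounded number of evaluations of $u$ with error $1/(2A)$, arithmetic operations, and table look-ups.

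*Proof.* Let $q=\lceil(A\Lambda)^{1/r}\rceil$, and cut $\mathcal I$ into $q^p$ equal subcubes. Let $a$ be the affine map with slope $1/q$ from $\mathcal I$ onto one of them. The derivatives of $u\circ a$ of order $r$ are bounded by $\Lambda q^{-r}\le1/A$.

We evaluate $u\circ a$ at the nodes, round the values to $\frac1A\mathbb Z^n$, and interpolate them by a polynomial $P$ of degree at most $\mu$. The nodal errors are at most $1/A$. By Lemma 1(ii), the difference $g=u\circ a-P$ satisfies $\sup\|g\|\le1$ and $|g|_r\le1$.

The sets $\mathcal D(P-z)$, $z\in\mathbb Z^n$, cover $\mathcal I$. For each nonempty one, we take the maps $\psi$ from Lemma 2. Since $u\circ a\circ\psi=P\circ\psi+g\circ\psi$, Lemma 1(i) gives

$$|u\circ a\circ\psi|_r\le1+A,\qquad\sup\|u\circ a\circ\psi-z\|\le2 .$$

Finally, we cut $\mathcal I$ into $(A+1)^p$ equal subcubes with affine parametrizations $a'$, and return all pairs $(a\circ\psi\circ a',z)$. Composition with $a'$ divides the seminorm by at least $A+1$, so (S1) and (S2) hold. Each label occurs at most $q^pC_0(A+1)^p$ times, and $q\le2(A\Lambda)^{1/r}$. This proves (S3).

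Complexity: Since $|P|_r\le\Lambda+1$, only labels with $\|P(0)-z\|\le1+p(\Lambda+1)$ have to be examined. For these labels, $P-z$ is bounded by $1+2p(\Lambda+1)$ on $\mathcal I$, and its nodal values lie in $\frac1A\mathbb Z^n$. Thus only finitely many polynomials $P-z$ can occur, whatever $u$ is. Their charts are computed once by Lemma 3 and stored in a table. ∎

## III. Reachability Analysis

### A. Reachability Algorithm

We divide time into blocks of integer length $m$ and put

$$K=\lfloor T/m\rfloor,\qquad\Lambda=A\lceil e^{Lm}\rceil .$$

We choose a rational $\delta\in(0,1]$ such that all partial derivatives of orders $1,\dots,r$ of

$$\Phi(y)=\varphi_m(\delta y)/\delta$$

are bounded by $e^{Lm}$. For the first derivatives this is Grönwall's inequality. The derivatives of order $j\ge2$ are $\delta^{j-1}$ times the bounded derivatives of $\varphi_m$, so every sufficiently small $\delta$ works. It does not depend on $T$ or $\varepsilon$.

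The algorithm builds a tree whose nodes are maps $\Theta:\mathcal I\to\mathcal I$. A node is stored as a list of table entries. The last phase uses the constant $B$ from Lemma 5 below, a power of two $\gamma$, and an integer $\nu$ with

$$\frac{\varepsilon e^{-LT}}{20}\le\gamma\le\frac{\varepsilon e^{-LT}}5,\qquad \nu=\big\lceil(AB/\gamma)^{1/r}\big\rceil . \tag{2}$$

---

**Algorithm 1.** Compute an $\varepsilon$-cover

**Require:** horizon $T$, accuracy $\varepsilon$, degree $\mu$, block length $m$.

1. Cut $\mathcal I$ into equal subcubes whose affine parametrizations $\Theta$ satisfy $|F\circ\Theta|_r\le\delta$. These maps form level $0$.
2. For $k=1,\dots,K$ and every node $\Theta$ on level $k-1$:
   - apply $\texttt{split}$ to $u=\varphi_{km}\circ F\circ\Theta/\delta$;
   - for every returned pair $(\theta,z)$, add the child $\Theta\circ\theta$ with label $z$ to level $k$.
3. For every node $\Theta$ on level $K$ and each of $\nu^p$ equal subcubes of $\mathcal I$, with affine parametrization $a$:
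   - put $w(\alpha,t)=\varphi_t(F(\Theta(a(\alpha))))$;
   - on each of the $T\nu$ time intervals of length $1/\nu$, interpolate $w$ by a polynomial $P_t(\alpha)$ of degree at most $\mu$ in $(\alpha,t)$, using values with error at most $\gamma/A$;
   - output the tube with $\mathcal{PZ}(0)[\alpha]=P_0(\alpha)+\gamma\mathcal B$ and $\mathcal{PZ}(t)[\alpha]=P_t(\alpha)+\frac{3\varepsilon}5\mathcal B$ for $t>0$.

---

All values are obtained by simulating single trajectories from time zero. Enclosures are never propagated, so their errors do not accumulate.

**Lemma 4 (Size of the Tree).** Every node $\Theta$ on level $k$ satisfies

$$|\varphi_{km}\circ F\circ\Theta|_r\le\delta, \tag{3}$$

and the images of the nodes on level $k$ cover $\mathcal I$. If level $0$ has $N_0$ nodes, then level $k$ has at most $N_0(7^nM)^ks(T,\delta)$ nodes.

*Proof.* Inequality (3) holds on level $0$ by construction. Suppose it holds for a node $\Theta$ on level $k-1$. The map passed to $\texttt{split}$ is

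$$u=\Phi\circ\big(\varphi_{(k-1)m}\circ F\circ\Theta/\delta\big),$$

so Lemma 1(i) gives $|u|_r\le Ae^{Lm}\le\Lambda$. Proposition 1 therefore applies. Property (S2) gives (3) for the children, and (S1) gives the covering property.

Let $\mathcal Y$ be a $(T,\delta)$-separated set of maximal size. Consider a node $\Theta$ on level $k$, let $z_1,\dots,z_k$ be the labels along its branch, and put $x=F(\Theta(0))$. The point $\Theta(0)$ lies in the image of every ancestor of $\Theta$, so (S2) gives $\|\varphi_{jm}(x)/\delta-z_j\|\le2$ for $j=1,\dots,k$.

By maximality of $\mathcal Y$, the trajectory of some $y\in\mathcal Y$ is within $\delta$ of that of $x$ at all integer times up to $T$. Hence

$$\|\varphi_{jm}(y)/\delta-z_j\|\le3,\qquad j=1,\dots,k .$$

For each $y$, this leaves at most $7^{nk}$ label sequences. By (S3), each sequence belongs to at most $N_0M^k$ nodes. ∎

**Lemma 5 (Regularity of the Leaves).** There is an integer $B\ge1$, independent of $T$, such that the following holds for every node $\Theta$ on level $K$. All partial derivatives of $(\alpha,t)\mapsto\varphi_t(F(\Theta(\alpha)))$ of orders $1,\dots,r$ are bounded by $B$ on $\mathcal I\times[0,T]$.

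*Proof.* By Lemma 1(i) and (S2), every map $\theta$ returned by $\texttt{split}$ satisfies

$$|v\circ\theta|_r\le A|v|_r|\theta|_r\le|v|_r$$

for all $v$. The leaf $\Theta$ arises from its ancestor on level $k$ by composition with such maps. Thus (3) shows that $v_k=\varphi_{km}\circ F\circ\Theta$ satisfies $|v_k|_r\le\delta\le1$ for every $k\le K$.

Each $t\in[0,T]$ can be written as $km+\tau$ with $k\le K$ and $\tau\in[0,m]$. Then $\varphi_t(F(\Theta(\alpha)))=\varphi_\tau(v_k(\alpha))$. The derivatives of $(x,\tau)\mapsto\varphi_\tau(x)$ of orders $1,\dots,r$ are bounded on $\mathbb R^n\times[0,m]$, and the chain rule gives the claim. ∎

**Theorem 1 (Upper Bound).** Let $\eta>0$, and let $m$ be sufficiently large in terms of $p,n,\mu,\eta$. For all $T$ and $\varepsilon$, Algorithm 1 returns an $\varepsilon$-cover with $\mathcal O(N)$ tubes, where

$$N=\exp\Big(\Big(h+\eta+\frac{2pL}{\mu+1}\Big)T\Big)\,\varepsilon^{-p/(\mu+1)} .$$

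Each of its SPZs has $p$ dependent factors, degree at most $\mu$, and $n$ independent generators. For a rational system, the number of bit operations is at most

$$N\,(e^{LT}/\varepsilon)^{1/(\mu+1)}\cdot\mathrm{poly}(T,\ln(1/\varepsilon)).$$

*Proof.* We first show that the output is a cover. Rescale one of the time intervals in Step 3 to $[-1,1]$. By Lemma 5 and (2), the derivatives of $w$ of order $r$ are then bounded by $B\nu^{-r}\le\gamma/A$. Lemma 1(ii) yields

$$\|w(\alpha,t)-P_t(\alpha)\|\le\gamma\qquad\text{on }\mathcal I\times[0,T]. \tag{4}$$

By Lemma 4, the points $w(\alpha,0)$ of all tubes together fill $\mathcal X_0$, so (4) implies (C1).

If $x\in\mathcal{PZ}(0)[\alpha]$, then $\|x-w(\alpha,0)\|\le2\gamma$. Grönwall's inequality and (4) give

$$\|\varphi_t(x)-P_t(\alpha)\|\le2\gamma e^{LT}+\gamma\le3\varepsilon/5,$$

which is (C2). Every point of $\mathcal{PZ}(t)[\alpha]$ is within $3\varepsilon/5+\gamma\le\varepsilon$ of $w(\alpha,t)$, which is (C3) with $x_0=w(\alpha,0)$.

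Next we count the tubes. We have $7^nM\le C_2e^{pLm/r}$ with a constant $C_2\ge1$ that depends only on $p,n,r$. Choose $m$ such that $(\ln C_2)/m\le\eta/2$. This fixes $\delta$, and Definition 3 gives $s(T,\delta)=\mathcal O(e^{(h+\eta/2)T})$. By Lemma 4, every level of the tree has

$$\mathcal O\big(e^{(h+\eta+pL/r)T}\big) \tag{5}$$

nodes. Each leaf produces $\nu^p=\mathcal O((e^{LT}/\varepsilon)^{p/r})$ tubes, which proves the bound.

Complexity: Each node requires $\mathcal O(1)$ values of $\varphi_t\circ F\circ\Theta$, and each tube requires $\mathcal O(T\nu)$ such values. For each value it suffices to know $\Theta(\alpha)$ to $\mathcal O(T+\ln(1/\varepsilon))$ bits.

The map $\Theta$ is a composition of at most $K+1$ maps from a fixed finite list. Each of them is $1$-Lipschitz, since $A\ge p$. Evaluation errors therefore only add up, provided intermediate results are projected back onto $\mathcal I$. By Lemma 3, evaluating $\Theta$ takes polynomial time.

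The resulting approximate initial state has a trajectory in $(R+1)\mathcal B$. There $f$ is a fixed polynomial, so the trajectory can be computed by Taylor series in time polynomial in $T$ and the number of required bits [21]. Interpolation is a fixed rational linear map. Multiplying by the number of values gives the stated running time. ∎

The algorithm does not need to know $h$. Choosing $\mu$ large and absorbing polynomial factors gives our main upper bound.

**Corollary 1.** For every $\eta>0$, there are $\varepsilon$-covers with $\mathcal O(e^{(h+\eta)T}\varepsilon^{-\eta})$ tubes whose order does not depend on $T$ or $\varepsilon$. For a rational system, they can be computed in time $\mathcal O(e^{(h+\eta)T}\varepsilon^{-\eta})$.

### B. Lower Bound on the Number of Sets

The algorithm in [1] limits the order and the number of dependent factors, but not the entries of the exponent matrix. Even with this freedom, a tube can follow only polynomially many distinguishable trajectories.

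**Theorem 2 (Lower Bound).** Fix $\varepsilon$ and integers $p_d,\ell$. There are constants $C,d$ with the following property. If all SPZs of an $\varepsilon$-cover have at most $p_d$ dependent factors and at most $\ell$ dependent generators, then the cover has at least $s(T,3\varepsilon)/(CT^d)$ tubes. The degrees may be arbitrary.

*Proof.* Take a $(T,3\varepsilon)$-separated set of maximal size. Using (C1), assign to each of its points $x$ a tube and a value $\alpha$ with $x\in\mathcal{PZ}(0)[\alpha]$.

Suppose two of the points are assigned to the same tube, with values $\alpha$ and $\alpha'$. By (1), some coordinate of some $P_t$, $t\in\{0,\dots,T\}$, differs by more than $\varepsilon$ at $\alpha$ and $\alpha'$. Hence $\alpha$ and $\alpha'$ disagree on one of the predicates

$$P_{t,(i)}(\alpha)\ge b,\qquad t\in\{0,\dots,T\},\quad i\in\{1,\dots,n\},\quad b\in\varepsilon\mathbb Z,\ |b|\le R+\varepsilon .$$

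There are $D=\mathcal O(T)$ such predicates for each tube. It remains to bound the number of their truth patterns.

Each predicate is specified by a bounded number of real parameters: the coefficients, the exponents, the parities of the exponents, and $b$. For $\alpha_k\neq0$, the power $\alpha_k^{E}$ equals $\pm\exp(E\ln|\alpha_k|)$, where the sign is determined by the sign of $\alpha_k$ and the parity of $E$. Thus the relation between $\alpha$ and the parameters is definable in the real field with exponentiation.

This structure is o-minimal [22], and every definable family in an o-minimal structure has finite Vapnik–Chervonenkis dimension [23]. Let $d$ be this dimension for the family, indexed by $\alpha$, of the sets of parameters whose predicate holds at $\alpha$. It depends only on $p_d$ and $\ell$. By Sauer's lemma [24], $D$ predicates have at most $(D+1)^d$ truth patterns. So at most $(D+1)^d$ points are assigned to each tube. ∎

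Let $N_\mu(T,\varepsilon)$ be the least number of tubes in an $\varepsilon$-cover with $p$ dependent factors and degree at most $\mu$. We define the *splitting exponent*

$$\sigma_\mu=\sup_{\varepsilon}\limsup_{T\to\infty}\frac{\ln N_\mu(T,\varepsilon)}T .$$

**Corollary 2.** We have $h\le\sigma_\mu\le h+2pL/(\mu+1)$. In particular, $\sigma_\mu\to h$ as $\mu\to\infty$.

*Proof.* Apply Theorem 2 with $p_d=p$ and $\ell=\binom{\mu+p}p$, and let $\eta\to0$ in Theorem 1. ∎

### C. Verification of Temporal Specifications

Theorem 2 concerns one kind of enclosure. We now give a lower bound that is independent of any set representation.

**Definition 4 (Robust Verification).** A *specification* $S$ is a formula built by $\min$, $\max$, and negation from atoms $x_{(i)}(t)-b$, where $t\in\{0,\dots,T\}$ and $b\in\mathbb Q$. Let $S^*$ be its minimum value over all trajectories from $\mathcal X_0$. For a fixed system and a fixed $\varepsilon$, the problem $\mathrm V_\varepsilon$ is to compute $S^*$ with error at most $\varepsilon$, given $T$ and $S$.

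This is the usual robustness semantics of temporal logic [25], written out at integer times. We say that $\mathrm V_\varepsilon$ *admits the exponent* $c\geq 0$ if a bounded-error randomized algorithm solves it in time $e^{cT}\mathrm{poly}(T+|S|)$, where $|S|$ is the length of $S$.

We use the randomized strong exponential time hypothesis (SETH) [26]. It states that there is no $\zeta>0$ such that, for every $k$, satisfiability of $k$-CNF formulas with $v$ variables can be decided with bounded error in time $\mathcal O(2^{(1-\zeta)v})$. Its *almost-everywhere form* also excludes algorithms that are correct only for infinitely many $v$.

**Theorem 3 (Complexity of Verification).**

(a) For a rational system, $\mathrm V_\varepsilon$ admits every exponent $c>h$ for every $\varepsilon$, with a deterministic algorithm.

(b) Under SETH, for every $c<\underline h$ there is an $\varepsilon$ for which $\mathrm V_\varepsilon$ does not admit the exponent $c$.

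(c) Under the almost-everywhere form of SETH, statement (b) holds for every $c<h$.

In particular, under SETH, the optimal exponent for a rational system with a forward invariant initial set tends to $h$ as $\varepsilon\to0$.

*Proof.* (a) Run Steps 1 and 2 of Algorithm 1 with parameters for which the exponent in (5) is less than $c$. By Lemma 5, on each leaf the whole trajectory is $pB$-Lipschitz in $\alpha$. A grid of $\mathcal O(\varepsilon^{-p})$ points on each leaf therefore gives trajectories from $\mathcal X_0$ such that every other one is within $\varepsilon/2$ of one of them. We simulate these with error $\varepsilon/2$ and return the least value of $S$. Since $S$ is $1$-Lipschitz in the maximum norm, the error is at most $\varepsilon$.

(b), (c) We use distinguishable trajectories to enumerate truth assignments. Choose $\eta>0$ and a rational multiple $c'$ of $\ln2$ such that $c+\eta<c'$, and such that $c'+2\eta$ is less than $\underline h$ in case (b) and less than $h$ in case (c). There is a rational $\Delta\in(0,1]$ for which

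$$s(T,\Delta)\ge e^{(c'+2\eta)T} \tag{6}$$

holds for all large $T$ in case (b), and for infinitely many $T$ in case (c).

*Step 1: Robust quantization.* Let $H$ be the binary entropy function with natural logarithms. Choose an integer $Q\ge2$ with $nH(1/Q)<\eta$, and put $\omega=\Delta/(2Q)$. Consider the grids $\mathcal G_j=\Delta(\mathbb Z+j/Q)$, $j\in\mathbb Z/Q\mathbb Z$. A real number is at distance less than $\omega$ from at most one of them.

A sampled trajectory has $D=n(T+1)$ coordinates $x_{(i)}(t)$. A *pattern* consists of an index $j$ and a set $\mathcal J$ of at most $D/Q$ coordinates. It assigns the grid $\mathcal G_{j+1}$ to the coordinates in $\mathcal J$ and the grid $\mathcal G_j$ to all others. The number of patterns is at most $Qe^{DH(1/Q)}$, which is at most $e^{\eta T}$ for large $T$.

A pattern *fits* a trajectory if each coordinate is at distance at least $\omega$ from its grid. Every trajectory has a fitting pattern. Indeed, by averaging there is a $j$ such that at most $D/Q$ coordinates are closer than $\omega$ to $\mathcal G_j$, and we let $\mathcal J$ consist of those. Hence, if $T$ is large and satisfies (6), one pattern fits all trajectories from a $(T,\Delta)$-separated set $\mathcal Y$ with

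$$|\mathcal Y|\ge e^{(c'+\eta)T}. \tag{7}$$

For a given pattern, form the atoms $x_{(i)}(t)-b$ for all coordinates and all points $b\in[-R,R]$ of their grids. There are $D'=\mathcal O(T)$ atoms, and their signs define a vector $\mathrm{bit}(x)\in\mathbb F_2^{D'}$. For the pattern just found, all atoms have absolute value at least $\omega$ on $\mathcal Y$. Moreover, $\mathrm{bit}$ is injective on $\mathcal Y$, because two values that differ by more than $\Delta$ have a grid point between them.

*Step 2: The specification.* Let $\Psi$ be a $k$-CNF formula with $v$ variables. Following the hashing idea of [27], we draw a uniformly random affine map $\chi:\mathbb F_2^{D'}\to\mathbb F_2^v$. Parity has Boolean formulas of quadratic size, so $\neg\Psi(\chi(\mathrm{bit}))$ has a formula of size polynomial in $v$ and $T$. We obtain $S$ by replacing conjunctions by $\min$, disjunctions by $\max$, Boolean negations by sign changes, and bits by their atoms.

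If no atom vanishes, then the sign of $S$ is the truth value of this formula, and the absolute value of $S$ is at least the smallest absolute value of an atom. This follows by induction on the formula.

If $\Psi$ is unsatisfiable, the formula is a tautology. By continuity, $S\ge0$ on all signals, so $S^*\ge0$ for every $T$, every pattern, and every $\chi$.

Now let $y$ satisfy $\Psi$, and suppose that $T$ is large, satisfies (6), and $e^{c'T}\ge2^v$. Take the pattern from (7). The events $\chi(\mathrm{bit}(x))=y$, $x\in\mathcal Y$, are pairwise independent, and their expected number is at least $e^{\eta T}\ge8$. By Chebyshev's inequality, one of them occurs with probability at least $7/8$. In that case $S^*\le-\omega$.

*Step 3: The algorithm.* Put $\varepsilon=\omega/3$, and suppose that $\mathrm V_\varepsilon$ admits the exponent $c$. Let $T_v=\lceil(v+1)(\ln2)/c'\rceil$. For every $T\le T_v$ and every pattern, we construct $S$ and solve $\mathrm V_\varepsilon$. Taking medians of $\mathcal O(v)$ runs makes all answers correct with probability at least $7/8$. We accept $\Psi$ if some answer is less than $-\omega/2$.

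The running time is

$$e^{(c+\eta)T_v}\,\mathrm{poly}(v)=2^{v(c+\eta)/c'}\,\mathrm{poly}(v),$$

and the ratio $(c+\eta)/c'<1$ does not depend on $k$. In case (b), the horizon $T=T_v$ meets the requirements of Step 2 for every large $v$, contradicting SETH. In case (c), every large $T$ satisfying (6) meets them for $v=\lfloor c'T/\ln2\rfloor$, and $T\le T_v$. The algorithm is then correct for infinitely many $v$, contradicting the almost-everywhere form. ∎

**Remark 1.** No hypothesis is needed if the specification is a $1$-Lipschitz function that is only available as an oracle. Let $\xi_y$ be the sampled trajectories from a $(T,\Delta)$-separated set of maximal size. The functions $\xi\mapsto\min(0,\|\xi-\xi_y\|-\Delta/2)$ are nonzero on disjoint sets. Distinguishing them from the zero function takes $\Omega(s(T,\Delta))$ queries, and this is necessary when $\varepsilon<\Delta/4$.

**Remark 2.** For computing only the sets $\mathcal R(t)$, without dependencies or temporal specifications, $h$ is an upper bound on the exponent but need not be optimal. For instance, an invariant initial set is its own reachable set.

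## IV. Examples

### A. Planar and Gradient Systems

**Corollary 3.** Consider a rational system that is planar or a gradient system. For every $\eta>0$, an $\varepsilon$-cover can be computed in time $\mathcal O(e^{\eta T}\varepsilon^{-\eta})$, and $\mathrm V_\varepsilon$ admits the exponent $\eta$.

*Proof.* By Corollary 1 and Theorem 3(a), it suffices to show $h=0$. In the plane, the flow of the compactly supported field extends to the sphere, and continuous flows on compact surfaces have zero entropy [28]. For a gradient system, consider the closure of $\bigcup_{t\ge0}\mathcal R(t)$, which is compact and forward invariant. All invariant measures on it are supported on equilibria, so its entropy is zero by the variational principle [19, Ch. 8]. ∎

This includes the Van der Pol oscillator from [1] with any rational initial box, even one that contains the unstable equilibrium.

### B. An Unstable Circle

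We now show that both the high degree and the curved pieces are needed. Consider

$$\dot x=(\|x\|_2^2-1)(4-\|x\|_2^2)\,x,\qquad\mathcal X_0=[-2,2]^2 . \tag{8}$$

The unit circle consists of unstable equilibria. All other trajectories move radially towards the origin or the circle of radius $2$. The set $\mathcal X_0$ is forward invariant, and $h=0$.

**Theorem 4 (Cost of Low Degree).** Let $1\le\mu_0\le\mu$ and $\varepsilon\le1/100$. Suppose the SPZs of an $\varepsilon$-cover for (8) have degree at most $\mu_0$ at time $0$ and at most $\mu$ at time $T$. Then the cover has at least $c_\mu e^{3T/(2\mu_0)}$ tubes, where $c_\mu>0$ depends only on $\mu$. The numbers of factors and generators may be arbitrary.

*Proof.* The quantity $y=\|x\|_2^2$ satisfies $\dot y=2y(4-y)(y-1)$. On $[\frac12,\frac32]$ we have $2y(4-y)\ge3$, and no solution enters this interval from outside. Therefore

$$\|\varphi_T(x)\|_2^2\in[\tfrac12,\tfrac32]\quad\Longrightarrow\quad\big|\|x\|_2^2-1\big|\le e^{-3T}. \tag{9}$$

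Let $x$ and $x'$ be points of the unit circle in the initial set of the same tube. Join their factor values by a segment $(\alpha(\tau),\beta(\tau))$, $\tau\in[0,1]$, and put

$$\xi(\tau)=P_0(\alpha(\tau))+G_I\beta(\tau),\qquad W(\tau)=P_T(\alpha(\tau)),$$

where $G_I$ belongs to $\mathcal{PZ}(0)$. The polynomial curve $\xi$ has degree at most $\mu_0$ and joins $x$ to $x'$. The curve $W$ has degree at most $\mu$.

By (C3), $\|W\|\le3$ on $[0,1]$, so Markov's inequality gives $\|W'\|\le6\mu^2$. Let $\tau_0=1/(100\mu^2)$. Using (1) and $\varphi_T(x)=x$, we obtain

$$\|\varphi_T(\xi(\tau))-x\|\le2\varepsilon+6\mu^2\tau_0\le0.08\qquad\text{for }\tau\in[0,\tau_0].$$

By (9), the polynomial $g=\|\xi\|_2^2-1$ is bounded by $e^{-3T}$ on $[0,\tau_0]$. Its degree is at most $2\mu_0$. By equivalence of norms, its coefficients are bounded by $Ce^{-3T}$, where $C$ depends only on $\mu$.

Put $\lambda=e^{3T/(2\mu_0)}$. On the long interval $[-\lambda,\lambda]$ we have $|g|\le(2\mu+1)C$, so $\|\xi\|\le C'$ there, with $C'$ depending only on $\mu$. Markov's inequality on this interval gives $\|\xi'\|\le C'\mu^2/\lambda$, and hence $\|x-x'\|\le C'\mu^2/\lambda$.

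Thus each initial set meets the unit circle in a set of diameter at most $C'\mu^2/\lambda$. By (C1), these sets cover the circle, which proves the claim. ∎

Together with Corollary 2, this determines the dependence on the degree for (8) up to a constant factor:

$$\frac3{2\mu}\le\sigma_\mu\le\frac{4L}{\mu+1}.$$

The exponent is at least $3/2$ for zonotopes and at least $3/4$ for quadratic zonotopes, and it tends to zero as the degree grows. Bisecting the factor ranges of $\mathcal X_0$ produces tubes whose initial sets are boxes. This is the case $\mu_0=1$, so bisection has an exponent of at least $3/2$ for every fixed degree $\mu$.

### C. Chaotic Systems with Measurements

The factor $e^{hT}$ only pays for enumerating different behaviors. If measurements select one behavior, it disappears for every system.

**Proposition 2 (Tracking).** Consider a rational system and let $\eta>0$. There is a $\delta>0$ with the following property. Given $\varepsilon$ and rational vectors $y_0,\dots,y_T$, one can compute tubes satisfying (C2) and (C3) whose initial sets contain every $x\in\mathcal X_0$ with

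$$\|\varphi_t(x)-y_t\|\le\delta\qquad\text{for } t=0,\dots,T .$$

The running time is $\mathcal O(e^{\eta T}\varepsilon^{-\eta})$ times a polynomial in the input length.

*Proof.* In Step 2 of Algorithm 1, discard every node on level $k$ whose label satisfies $\|y_{km}/\delta-z\|>3$. By (S2), no initial state in the image of such a node is consistent with the measurements. At most $7^n$ labels survive on each level, so Lemma 4 holds with $s(T,\delta)$ replaced by $1$. The rest of the proof of Theorem 1 applies with $h$ replaced by $0$. It remains to choose $\mu$ and $m$ large. ∎

## V. Conclusions

For smooth systems without inputs and with bounded trajectories, the best splitting exponent of dependency-preserving SPZ enclosures of bounded degree tends to the topological entropy as the degree grows. Curved splitting approaches this rate, and for rational systems its running time does so too. Under SETH, the same rate is optimal for all algorithms that verify temporal specifications to arbitrary fixed accuracy on a forward invariant set. This quantifies the advantage over zonotopes and quadratic zonotopes observed in [1], and it shows that raising the degree is not enough when the pieces are boxes.

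Two questions remain open: whether a small table of curved splits captures most of the gain in practice, and whether a similar result holds for hybrid systems with guards.
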